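# COUNTING WITHOUT ROUTING: A SHORT PROOF OF SHARP TRANSCRIPT FRAGILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One harmless observation can identify a monotone explanation and still leave it exponentially fragile. Anonymous (2027) determines the exact fragility for responses with one minimal harmful set, and shows that allowing only one recovery per chain does not lower it. That proof routes flow along random paths and bounds the load on each edge. We prove the full theorem with a single injection. Every harmful mask is the intersection of the lower ends of the descents above it, so $V$ descents allow at most $2^V-1$ harmful masks. The proof needs no flow, no family of disjoint paths, no induction, and no cited result. The same inequality gives the exact coefficient under any pair of limits on the number of minimal harmful sets and the total number of descents.

## 1 INTRODUCTION

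A network can fail when some components are ablated and recover when one more is removed. If ablating everything is harmless, a monotone explanation predicts that every ablation is harmless. A few recoveries can make this prediction wrong on almost half of all masks. The question behind this phenomenon is combinatorial: *how many failures can a given number of recoveries conceal?*

Anonymous (2027), called the source paper below, gives a sharp bound on this ratio in its Theorem 4, "One minimal failure, one recovery per chain." We take this as its main theorem. It is the sharp result highlighted in that paper's abstract and introduction, where the cut constructions are described as supporting tools.

The existing proof charges each failure fractionally to many recoveries and then bounds the charge that one recovery can receive. We assign each failure a *set* of recoveries from which it can be reconstructed. These sets may overlap freely, so there is no congestion to estimate and no disjointness to arrange. Table 1 separates this step from the inherited ones.

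Table 1: What is inherited and what is added. The theorem and its extremal example belong to the source paper.

| Object | Earlier work | Contribution here |
|---|---|---|
| Upper bound for one minimal failure | Random-path flow and edge loads (source paper, Appendix G.1) | Replacement by one injection |
| Describing a set by an intersection | Meet-irreducibles and copoints (Birkhoff, 1967; Edelman & Jamison, 1985) | Application to the descents of an arbitrary response |
| Limit on total descents | Flow plus disjoint cyclic paths, for one minimal failure (source paper, Appendix G.2) | Same injection, for any number of minimal failures |
| Unrestricted one-query value | A second flow calculation (source paper, Appendix L.1) | Special case of the same count |

## 2 WHAT THE FRAGILITY COEFFICIENT COUNTS

Fix $n\ge2$. A *mask* is a subset of the units $[n]=\{1,\dots,n\}$, and a *response* is a function $B:2^{[n]}\to\{0,1\}$. A mask is *positive* (harmful) if its label is $1$ and *negative* otherwise. A *descent* is a pair $(C,C\cup\{i\})$ with $B(C)=1$ and $B(C\cup\{i\})=0$. We call $C$ its *lower end*. Write $H$ for the number of positive masks and $V$ for the number of descents.

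The explanation is $g\equiv0$. The record contains the single observation that $[n]$ is negative, and the empty mask is known to be negative. Thus a response is *consistent* with the record when $B(\varnothing)=B([n])=0$.

As in the source theorem, the error $e$ is measured on a uniform mask and the descent rate $\eta$ on a uniform upward edge. There are $2^n$ masks and $n2^{n-1}$ such edges, so

$$
e=\frac{H}{2^n},\qquad \eta=\frac{V}{n2^{n-1}},\qquad \frac e\eta=\frac n2\cdot\frac HV. \tag{1}
$$

The *fragility* of a class of consistent responses is the supremum of $e/\eta$ over the class. The zero response has ratio $0$ by convention. Every other consistent response has $V\ge1$, by (3) below.

## 3 WHAT THE DESCENTS DETERMINE

**Theorem 1** (Sharp fragility; Theorem 4 of Anonymous, 2027). *For $n\ge2$, the class of consistent responses with at most one inclusion-minimal positive mask has fragility*

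$$
\beta^{\mathrm{one}}=\frac{n(2^{n-1}-1)}{2(n-1)}. \tag{2}
$$

*The same value holds for the subclass whose minimal positive mask is a singleton and whose increasing chains each contain at most one descent. In both classes it is attained by $B_i(A)=\mathbf 1\{i\in A,\ A\ne[n]\}$, for any $i\in[n]$.*

The proof rests on the inequality

$$
\boxed{\,H\le 2^V-1\quad\text{whenever } B([n])=0.\,} \tag{3}
$$

Walking from a positive mask $A$ to $[n]$ while saving a missing unit $j$ for last produces a descent whose lower end contains $A$ but not $j$. The descents above $A$ therefore determine $A$. The hypothesis on minimal masks is needed only for the trivial bound $H\le2^{n-1}-1$. Appendix A gives the complete proof.

## 4 WHAT ELSE DOES THE SAME COUNT SETTLE?

Inequality (3) assumes nothing about minimal positive masks, so it also applies when there are several. The following extension is not needed for Theorem 1.

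**Corollary 2** (Any number of minimal failures and descents). *Let $n\ge2$ and $s,k\in\{1,2,\dots\}\cup\{\infty\}$. Put $d=\min(k,n-1)$ and $t=\min(s,n)$. The class of consistent responses with at most $s$ minimal positive masks and at most $k$ descents in total has fragility*

$$
\beta^{s,k}=
\begin{cases}
\dfrac{n(2^d-1)}{2d}, & s=1\ \text{ or }\ k<n,\\[3mm]
\dfrac{2^n-2^{n-t}-1}{2}, & s\ge2\ \text{ and }\ k\ge n.
\end{cases} \tag{4}
$$

*Each value is attained by a response with at most one descent per increasing chain.*

Taking $s=1$ recovers equation (11) of the source paper. Taking $s=k=\infty$ recovers its unrestricted value $2^{n-1}-1$, equation (20). The source paper expressly refrains from extending (11) to responses with arbitrarily many minimal positive masks. By (4), that extension holds for $k<n$ and fails for $k\ge n\ge3$. Appendix B proves the corollary.

These values concern uniform measures and the one-query record. They describe which responses the record permits, and say nothing about which ones occur in trained networks.

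## AI USE STATEMENT

An AI system developed and wrote this note. The proofs have not been checked by a proof assistant.

## A PROOF OF THEOREM 1

**The injection.** Suppose $B([n])=0$. For a positive mask $A$, let $D(A)$ be the set of descents whose lower end contains $A$. Given any $j\notin A$, add the missing units to $A$ one at a time, with $j$ last. The label starts at $1$ and ends at $0$, so some step is a descent, and its lower end contains $A$ but not $j$. Hence $D(A)$ is nonempty (as $A\ne[n]$), and the lower ends of its members intersect in exactly $A$. Distinct positive masks therefore give distinct nonempty sets of descents, which proves (3).

**The upper bound.** Let $B$ be a nonzero response in the class. Every positive mask contains the unique minimal one, which is nonempty, and no positive mask equals $[n]$. So $H\le2^{n-1}-1$. Put $m=\min(V,n-1)$. Together with (3), this gives $1\le H\le 2^m-1$, and therefore

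$$
\frac HV\le\frac{2^m-1}{m}\le\frac{2^{n-1}-1}{n-1}.
$$

The last step holds because $(2^m-1)/m$ is the mean of $1,2,4,\dots,2^{m-1}$, which increases with $m$. By (1), the fragility is at most the value in (2).

**Attainment.** The response $B_i$ is consistent and has $2^{n-1}-1$ positive masks. Since $n\ge2$, its only minimal positive mask is $\{i\}$. The only negative mask containing $i$ is $[n]$, so its descents are the $n-1$ pairs $([n]\setminus\{j\},[n])$ with $j\ne i$. An increasing chain contains at most one of them. Thus $B_i$ belongs to both classes, and by (1) it attains (2). ∎

## B PROOF OF COROLLARY 2

Write $a_m=(2^m-1)/m$. As the mean of $1,2,\dots,2^{m-1}$, it increases with $m$ and is at most $2^{m-1}$. By (3), every nonzero consistent response has $V\ge1$ and $H/V\le a_V$. In each case we maximize $H/V$ and then apply (1).

### B.1 ONE MINIMAL FAILURE, OR FEWER THAN $n$ DESCENTS

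If $k<n$, then $V\le k=d$, so $H/V\le a_d$. If $s=1$ and $k\ge n$, then $d=n-1$ and Theorem 1 gives the same bound.

For equality we use the example from the source paper's Appendix G.2. Fix a mask $T$ of size $n-d\ge1$, and make $A$ positive exactly when $T\subseteq A\ne[n]$. This response is consistent, and $T$ is its only minimal positive mask. It has $H=2^d-1$ and $V=d\le k$. All its descents end at $[n]$, so a chain contains at most one.

### B.2 THE REMAINING CASE

Let $s\ge2$ and $k\ge n$, so that $t\ge2$. Put $M=2^n-2^{n-t}-1$. Choose one unit from each minimal positive mask, and enlarge the resulting set to a set $J$ of size $t$. Every positive mask meets $J$ and differs from $[n]$, so $H\le M$. If $V\ge n$, then $H/V\le M/n$. If $1\le V\le n-1$, the same bound follows from

$$
n\,\frac HV\le n\,a_{n-1}=(2^{n-1}-1)+a_{n-1}\le 2^n-2^{n-2}-1\le M.
$$

For equality, fix any $J$ of size $t$, and make $A$ positive exactly when $A\cap J\ne\varnothing$ and $A\ne[n]$. This response is consistent and has $H=M$. Its minimal positive masks are the $t\le s$ singletons in $J$. All its descents end at $[n]$, so a chain contains at most one. Since $t\ge2$, every mask of size $n-1$ meets $J$, and hence $V=n\le k$. ∎

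## C RELATIONSHIP TO EARLIER PROOFS AND TOOLS

**The source proof.** The only earlier written proof of Theorem 1 known to us is in Appendix G.1 of the source paper. It passes to the $d$-dimensional face above the minimal positive mask and sends flow along uniformly random upward paths. It then enlarges the set of sources to obtain symmetry, computes the load

$$
\frac{\sum_{\ell\le j}\binom d\ell}{(d-j)\binom dj}
$$

on an edge at level $j$, and bounds this over all levels. The injection replaces this whole calculation. We retain the extremal example, the monotonicity of $(2^d-1)/d$, and two elementary observations: every positive mask contains the minimal one, and every upward path from a positive mask to $[n]$ contains a descent.

**The closest alternative.** A shorter proof than that one can be assembled from the source paper, although it is not stated there. For a different purpose, its Appendix G.2 shows $V\ge d$ by adding the $d$ free units in each of their $d$ cyclic orders and checking that the resulting paths share no edge. These are the classical parallel paths of the cube (Saad & Schultz, 1988). Together with $H\le2^d-1$, they already make the flow unnecessary.

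Our saving over this shortcut is smaller than our saving over the written proof. The shortcut must construct a coordinated family of paths and prove it disjoint. The injection considers one path at a time, prescribes only its last step, and never compares two paths. It also proves more. Cyclic paths from a nonempty mask exhibit at most $n-1$ descents, whereas (3) forces $n$ descents once $H\ge2^{n-1}$. This is what yields the unrestricted value in Corollary 2.

**Intersection representations.** Every element of a finite lattice is the meet of the meet-irreducible elements above it (Birkhoff, 1967). Similarly, a closed set in a finite closure system is an intersection of *copoints*, the maximal closed sets omitting a given point (see Edelman & Jamison, 1985). Our injection adapts this classical idea, with lower ends of descents in the role of copoints. The positive masks need not be closed under intersection, and no lattice theorem is used. We know of no earlier statement of (3), but it is elementary enough that it may be folklore.

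**Routing and monotonicity testing.** Disjoint paths and flows in the cube are studied by Bollobás & Leader (1997), Lehman & Ron (2001), Briët et al. (2012), Pinto (2017), and Chakrabarty & Seshadhri (2025). In monotonicity testing, the number of descents controls the distance to the *nearest* monotone function (Goldreich et al., 2000). For $B_i$ that distance is a single mask, whereas (3) bounds the distance to the fixed explanation $g\equiv0$. None of these results is an input to our proofs.
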